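# A Converse to Uniform Convergence for the Two-Sample Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Every class of functions defines a maximum mean discrepancy (MMD) between distributions. The empirical MMD estimates it with error of order $R_n$, the worst-case rate of uniform convergence over the class. We prove a converse for every bounded class: no estimator has worst-case error below a universal constant times $R_n/(\log n)^{3/2}$, even if one of the two distributions is known. The exponent $3/2$ is exact, as we show by constructing a class and an estimator that attain it. We also consider tests that must distinguish a discrepancy of at most $\varepsilon/2$ from one of at least $\varepsilon$. For these, the largest possible gain over the empirical MMD is a factor $\exp(\Theta(\sqrt{\log n}))$. Lower bounds of this kind were known for particular metrics, such as total variation and the Earth Mover's distance. Our argument uses no structure of the class or of the domain.

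## 1 Introduction

We study how accurately the difference between two probability distributions can be measured from samples. In many applications of the two-sample problem, the size of this difference is what matters. Two laboratories never produce identically distributed measurements, and their data may be pooled if the distributions are close enough. Likewise, a generative model never matches the data exactly, and is judged by how near it comes.

Gretton et al. (2008) compare distributions through the expectations they assign to a class $\mathcal F$ of functions. They ask that $\mathcal F$ be large enough to separate distributions, and small enough for empirical means to converge uniformly over it. Their Section 2.4 shows that any uniform convergence bound yields an error bound for the empirical maximum mean discrepancy (MMD). This is the statistical case for kernel classes, over which uniform convergence is fast.

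That argument concerns one statistic. It leaves open whether a rich class, with slow uniform convergence, could be used with a better one. There are reasons to expect so. Only a single number is being estimated, smooth functionals can often be estimated polynomially faster than the distribution itself, and tests of the exact hypothesis $p=q$ can be polynomially more sensitive than uniform convergence suggests.

We settle this question for all bounded classes. In the distribution-free setting, the best estimator of the MMD improves on the empirical one by at most a factor of order $(\log n)^{3/2}$, and this factor is attained. Thus the worst-case Rademacher average determines the minimax rate of estimation of every such metric, up to a logarithmic factor that cannot be reduced. We also show that the polynomial advantage of testing disappears once the null hypothesis has a constant relative tolerance.

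The proof rests on random sparsification. Take a random signed sum of point masses, delete some terms, and enlarge others so as to preserve the variance. We show that if the MMD can be estimated accurately, then this operation barely changes the expected norm of the sum. After $O(\log n)$ rounds no terms remain, so the norm was small to begin with. Each round costs a factor $\sqrt{\log n}$, which accounts for the exponent $3/2$.

Section 2 defines the problem and states the main theorem. Section 3 presents two preliminary results and reviews earlier work. We prove the lower bound in Section 4, and construct a class that attains it in Section 5. Section 6 treats tests with a tolerance. The proofs of the technical lemmas are in the appendices.

## 2 Estimating the Maximum Mean Discrepancy

We first define the quantities to be compared, then state our result, and finally apply it to some familiar classes. Throughout, $c$ and $C$ denote positive absolute constants whose values may change, and $|\cdot|_s$ is the $\ell_s$ norm.

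### 2.1 Definition of the Minimax Error

Let $\mathcal F$ be a class of measurable real functions on a measurable space $\mathcal X$, with
$$D:=\sup_{f\in\mathcal F}\ \sup_{x,x'\in\mathcal X}|f(x)-f(x')|<\infty .$$
To avoid questions of measurability, we assume that suprema over $\mathcal F$ may be taken over a countable subclass. The MMD, or integral probability metric (Müller, 1997), is
$$\mathrm{MMD}[\mathcal F,p,q]:=\sup_{f\in\mathcal F}\left|\mathbf E_pf-\mathbf E_qf\right| .$$

**Problem 1** *We observe $n$ independent draws from each of two arbitrary distributions $p$ and $q$. How accurately can $\mathrm{MMD}[\mathcal F,p,q]$ be determined?*

**Definition 1** *Let $p_n$ be the empirical measure of $n$ draws from $p$. The rate of uniform convergence is*
$$R_n:=\sup_p\ \mathbf E\,\mathrm{MMD}[\mathcal F,p_n,p].$$
*The minimax error $\varepsilon_n$ is the infimum of those $\varepsilon$ for which some estimator $\widehat M$, possibly randomized, satisfies*
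$$\Pr\left\{\big|\widehat M-\mathrm{MMD}[\mathcal F,p,q]\big|\le\varepsilon\right\}\ge 3/4\qquad\text{for all }p,q .$$
*We define $\varepsilon_n^\circ$ in the same way, with $q$ known to the estimator.*

Clearly $\varepsilon_n^\circ\le\varepsilon_n$. If the sample sizes differ and $n$ is the smaller, the minimax error lies between these two numbers. The empirical statistic $\mathrm{MMD}[\mathcal F,p_n,q_n]$ has expected error at most $2R_n$, so Markov's inequality gives
$$\varepsilon_n\le 8R_n. \tag{1}$$

### 2.2 Main Result

**Theorem 2** *For every class $\mathcal F$ and every $n\ge2$,*
$$\frac{c\,R_n}{(\log n)^{3/2}}\ \le\ \varepsilon_n^\circ\ \le\ \varepsilon_n\ \le\ 8R_n .$$
*Conversely, for every $n\ge2$ there is a class on a finite domain with $R_n>0$ and $\varepsilon_n\le CR_n/(\log n)^{3/2}$.*

The lower bound follows from an inequality that compares uniform convergence at two sample sizes.

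**Theorem 3** *For every class $\mathcal F$, every $n\ge2$, and all integers $1\le l<k$,*
$$\sqrt k\,R_k\ \le\ C\sqrt l\,R_l+C\log(2k/l)\,\sqrt{k+n\log k}\ \varepsilon_n^\circ .$$

When uniform convergence proceeds at a regular nonparametric rate, at most one logarithm can be gained in the sample size.

**Corollary 4** *Suppose that $R_k\asymp k^{-a}(\log k)^b$ with $0\le a<1/2$. Then $\varepsilon_n^\circ\ge c_{\mathcal F}\,R_{\lceil n\log n\rceil}$ for all large $n$, where $c_{\mathcal F}>0$.*

**Proof** Apply Theorem 3 with $k=\lceil n\log n\rceil$ and $l=\lfloor k/B\rfloor$. For a large constant $B$ depending on $\mathcal F$, the first term on the right is at most half the left side. Moreover, $k+n\log k\le Ck$. ∎

### 2.3 Examples of Function Classes

For the unit ball of a reproducing kernel Hilbert space with a bounded, nonconstant kernel, $R_n$ and $\varepsilon_n$ both have order $n^{-1/2}$. The upper bound of Theorem 2 is therefore also attained, up to a constant.

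For total variation on $d$ points, $R_k\asymp\min\{1,\sqrt{d/k}\}$. For large $d$, Theorem 3 with $k=d$ and $l$ a small multiple of $d$ gives the known bound $\varepsilon_n^\circ\ge c\min\{1,\sqrt{d/(n\log d)}\}$.

For a Hölder ball of smoothness $s<d/2$ on $[0,1]^d$, we have $R_k\asymp k^{-s/d}$, and Corollary 4 gives a lower bound of order $(n\log n)^{-s/d}$. The Lipschitz case is the known bound for the Earth Mover's distance.

Theorem 2 also applies when $R_n$ has not been determined. For instance, the empirical discrepancy over any bounded class of neural networks is minimax optimal up to $C(\log n)^{3/2}$. The constant does not depend on depth, width or input dimension.

## 3 Background Material

This section contains two tools and a review of earlier work. The first tool expresses $R_n$ through weighted random sums. The second gives a condition under which two mixtures of Poisson distributions are close.

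In all proofs of lower bounds we fix a point $o\in\mathcal X$ and replace each $f$ by $(f-f(o))/D$; the case $D=0$ is trivial. All our statements are invariant under this change. The seminorm $\|\theta\|:=\sup_f|\int f\,d\theta|$ on signed measures then satisfies
$$\|\delta_o\|=0,\qquad \|\delta_x\|\le1,\qquad \sup_{x,x'}\|\delta_x-\delta_{x'}\|=1 .$$
Choose $x,x'$ with $\|\delta_x-\delta_{x'}\|\ge1/2$, and let $q$ be uniform on these two points. Samples of size $n$ from $q$ and from $q+cn^{-1/2}(\delta_x-\delta_{x'})$ are within total variation distance $1/4$. Hence
$$\varepsilon_n^\circ\ge c/\sqrt n. \tag{2}$$

### 3.1 Weighted Rademacher Averages

Let $\sigma_i$ be independent uniform signs. Let $U_i$ be independent copies of a variable $U$ with the Student density
$$\kappa(u):=\frac{2}{\pi(1+u^2)^2}.$$
We have $\mathbf EU^2=1$, $\mathbf E|U|=2/\pi$ and $\mathbf Ee^{i\xi U}=(1+|\xi|)e^{-|\xi|}$. Define
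$$T(k):=\sup\Big\{\mathbf E\Big\|\sum_{i=1}^ka_iU_i\delta_{x_i}\Big\|\ :\ |a|_2=1,\ x_1,\dots,x_k\in\mathcal X\Big\},\qquad T(0):=0 ,$$
and define $T_\sigma(k)$ in the same way with $\sigma_i$ in place of $U_i$. Both are nondecreasing and at most $\sqrt k$.

**Lemma 5** *For all $k\ge1$,*
$$T(k)\le T_\sigma(k)\le\tfrac\pi2T(k)\qquad\text{and}\qquad c\,T(k)\le\sqrt k\,R_k\le\pi T(k).$$

See Appendix A.1 for the proof. Comparisons of this kind are standard (Giné and Zinn, 1991; Ledoux and Talagrand, 1991). We work with $U$ because its heavy tail is needed in Lemma 8.

### 3.2 Indistinguishable Poisson Mixtures

**Lemma 6** *Let $w$ and $w'$ be real random variables whose characteristic functions agree on $[-1,1]$. Let $b\in\mathbb R$ and $s>0$, and let $r\ge1$ be an integer. The Poisson mixtures with random means $(b+sw)^2$ and $(b+sw')^2$ are within total variation distance $2(66\,rs^2)^r$.*

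The proof is in Appendix A.2. The bound does not depend on $b$, so large and small probabilities can be treated together.

### 3.3 Previous Work

Sriperumbudur et al. (2012) studied empirical estimates of general integral probability metrics. Minimax lower bounds have been proved for one family of metrics at a time. Tolstikhin et al. (2016) and Cribeiro-Ramallo et al. (2026) established the rate $n^{-1/2}$ for kernel discrepancies. For total variation, Valiant and Valiant (2011) and Jiao et al. (2018) showed that the best estimator gains a logarithmic factor in sample size. Liang (2019) treated smoothness classes, Niles-Weed and Rigollet (2022) and Kato and Wang (2026) treated Wasserstein distances, and Ji and Liang (2018) treated neural network distances. These arguments rely on the explicit form of the class.

For general classes, Aiyer et al. (2026) studied which metrics can be evaluated from samples, and showed that the sample complexities of estimation do not fall into finitely many types. Bun et al. (2026) showed that Rademacher averages determine the sample complexity of exact identity testing up to a quadratic factor. Polynomial gaps are unavoidable for exact null hypotheses. For total variation on $n$ points, $R_n$ is of constant order, while $p=q$ can be tested at separation $O(n^{-1/4})$ (Chan et al., 2014). Canonne et al. (2022) determined the cost of tolerance for this metric.

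Several of our tools are borrowed. Priors with matching moments, and estimators based on polynomial approximation, come from Lepski et al. (1999), Cai and Low (2011), Wu and Yang (2016) and Jiao et al. (2018). Lemma 6 is a Fourier version of moment matching, proved by Bohr's argument for functions with a spectral gap. Lemma 8 uses a Littlewood–Paley decomposition. The norm in Section 5 is a modification of the Orlicz norm generated by $u^2\log^2(1/u)$, which appears in the work of Kalton and Peck (1979). The new ingredient is a pair of priors that differ by exactly one round of sparsification. This allows us to obtain a lower bound without computing the MMD under either prior.

## 4 Lower Bound Based on Random Sparsification

We construct two laws for the coefficients of a random sum in Section 4.1. In Section 4.2 we turn them into priors that cannot be told apart, and in Section 4.3 we iterate the resulting inequality.

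### 4.1 Matched Coefficients

Sparsification changes a characteristic function arbitrarily near the origin, so Lemma 6 cannot be applied to it directly. We get around this by attaching a random scale to each coefficient.

**Definition 7** *A matched triple $(H,V,V')$ consists of a countably valued variable $H\ge1$ with $\mathbf EH^2<\infty$, and real variables $V,V'$, such that:*

1. *given $H$, the variables $V/H$ and $V'/H$ are symmetric, and their characteristic functions agree on $[-1,1]$;*
2. *the moments $\mathbf EV^2$, $\mathbf E(V/H)^4$ and $\mathbf E(V'/H)^4$ are at most $C_*$.*

Here $C_*$ is a fixed absolute constant, large enough for Lemmas 8 and 12. Note that $V$ and $V'$ have the same conditional variance given $H$.

**Lemma 8** *There are an absolute constant $\gamma\in(0,1)$ and a matched triple with $\mathbf EH^2\le C$, such that $V$ has the law of $U$ and $V'$ has the law of $zU$. Here $z$ is independent of $U$, and takes the values $0,1,2$ with respective probabilities $3\gamma/4$, $1-\gamma$, $\gamma/4$. In particular, $\mathbf Ez^2=1$.*

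**Proof** Let $\kappa_2$ be the law of $2U$, and put $\rho:=\kappa-\frac14\kappa_2-\frac34\delta_0$. The law of $zU$ is $\kappa-\gamma\rho$. The Fourier transform of $\rho$ is $\hat\rho(\xi)=G(|\xi|)$, where
$$G(y)=(1+y)e^{-y}-\tfrac14(1+2y)e^{-2y}-\tfrac34$$
is entire and satisfies $G(y)=O(y^3)$ at zero.

Fix a smooth even function $\chi$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Define symmetric signed measures $\rho_j$ by
$$\hat\rho_0(\xi):=\hat\rho(\xi)(1-\chi(\xi)),\qquad \hat\rho_j(\xi):=\hat\rho(\xi)\left(\chi(2^{j-1}\xi)-\chi(2^j\xi)\right)\quad(j\ge1).$$
Each $\hat\rho_j$ vanishes on $[-2^{-j},2^{-j}]$.

For $j\ge1$, the functions $y\mapsto8^j\hat\rho_j(2^{-j}y)$ are supported in $1\le|y|\le4$. They and their first six derivatives are bounded uniformly in $j$. Hence $\rho_j$ has a density satisfying
$$|\rho_j(u)|\le C\,16^{-j}\left(1+2^{-j}|u|\right)^{-6}. \tag{3}$$
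Since $\hat\rho_0+\frac34$ is a Schwartz function, $\rho_0$ is the sum of $-\frac34\delta_0$ and a density satisfying (3) with $j=0$. It follows that $\sum_j\rho_j$ converges in total variation, and comparing Fourier transforms shows that the sum is $\rho$.

The right side of (3), summed over $j$, is at most $C(1+|u|)^{-4}$. The only atom is negative. We may therefore choose $\gamma$ so small that
$$\nu:=\kappa-\gamma\sum_j\rho_j^+$$
is a nonnegative measure, where $\rho_j^\pm$ are the positive and negative parts of $\rho_j$. Let $\nu_j$ be the restriction of $\nu$ to $\{2^j\le1+|u|<2^{j+1}\}$. Define the triple by
$$\Pr\{H=2^j,\ V\in\cdot\}=\gamma\rho_j^++\nu_j,\qquad \Pr\{H=2^j,\ V'\in\cdot\}=\gamma\rho_j^-+\nu_j .$$

These two measures are symmetric and differ by $\gamma\rho_j$. They therefore have equal mass, and condition 1 holds. Summing over $j$ shows that $V$ has law $\kappa$ and $V'$ has law $\kappa-\gamma\rho$. Finally, (3) and $\nu\le\kappa$ show that the integral of $1+(u/2^j)^4$ against either measure is at most $C8^{-j}$. This gives condition 2, and also $\mathbf EH^2\le C\sum_j4^j8^{-j}\le C$. ∎

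### 4.2 Two Indistinguishable Priors

Fix a unit vector $a\in\mathbb R^k$ and points $x_1,\dots,x_k$. Given independent copies $(H_i,V_i,V_i')$ of a matched triple, write $\mathbf H:=(H_1,\dots,H_k)$ and
$$\Phi(V):=\mathbf E\Big\|\sum_ia_iV_i\delta_{x_i}\Big\|,\qquad \Phi(V'):=\mathbf E\Big\|\sum_ia_iV'_i\delta_{x_i}\Big\| .$$

**Proposition 9** *Let $k\ge2$ and $0<t\le c_0(k+n\log k)^{-1/2}$, where $c_0$ is a small absolute constant. There are random distributions $p$ and $p'$, together with a distribution $q$ and a number $\bar S$ that are functions of $\mathbf H$, with the following properties.*

1. *Draw $n$ observations from $p$, or from $p'$. The two resulting joint laws of $\mathbf H$ and the sample are within total variation distance $1/10$.*
2. *We have $\mathbf E\bar S\le C\,\mathbf EH^2$ and*
$$\mathbf E\left|\frac{\bar S}{2t}\|p-q\|-\Phi(V)\right|\le C\left(1+t\sqrt k\,T(k)\right).$$
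*The same bound holds for $p'$ and $V'$.*

**Proof** Put $w_i:=V_i/H_i$ and $v_i:=\mathbf E[w_i^2\mid H_i]$, and let
$$\lambda_i:=(a_iH_i+tw_i)^2,\qquad \bar\lambda_i:=\mathbf E[\lambda_i\mid H_i]=a_i^2H_i^2+t^2v_i .$$
With $S:=1+\sum_i\lambda_i$ and $\bar S:=1+\sum_i\bar\lambda_i$, define
$$p:=\frac1S\Big(\delta_o+\sum_i\lambda_i\delta_{x_i}\Big),\qquad q:=\frac1{\bar S}\Big(\delta_o+\sum_i\bar\lambda_i\delta_{x_i}\Big). \tag{4}$$
Define $p'$ in the same way from the $V_i'$. This leads to the same $q$ and $\bar S$, since the conditional variances agree. The bound on $\mathbf E\bar S$ follows from $kt^2\le1$.

For the first property, draw independent Poisson counts $N_0,N_1,\dots,N_k$ with means $100n,100n\lambda_1,\dots,100n\lambda_k$. List $N_0$ copies of $o$ and $N_i$ copies of each $x_i$ in random order. Given its length, this list is an independent sample from $p$. By Chebyshev's inequality for $N_0$, the length is less than $n$ with probability at most $1/50$. It thus suffices to compare the laws of the counts, at an additional cost of $2/50$.

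Given $\mathbf H$, the counts are independent, and Lemma 6 applies to each of $N_1,\dots,N_k$ with $s=10t\sqrt n$. Take $r=\lceil\log(40k)\rceil$. For small $c_0$ we have $66rs^2\le1/e$. The laws of the counts are then within distance $2ke^{-r}\le1/20$, which proves the first property.

For the second, put $\zeta_i:=w_i^2-v_i$, so that $\lambda_i-\bar\lambda_i=2ta_iV_i+t^2\zeta_i$. By (4),
$$\frac{\bar S}{2t}(p-q)=\sum_ia_iV_i\delta_{x_i}+\frac t2\sum_i\zeta_i\delta_{x_i}-\frac{S-\bar S}{2t}\,p .$$
The norm of the first term has mean $\Phi(V)$, and has variance at most $\mathbf EV^2$ by the Efron–Stein inequality. For the second term, the $\zeta_i$ are independent and centred, so symmetrization gives
$$\mathbf E\Big\|\sum_i\zeta_i\delta_{x_i}\Big\|\le2T_\sigma(k)\,\mathbf E|\zeta|_2\le C\sqrt k\,T(k).$$
For the third term, $\|p\|\le1$ and $\mathbf E(S-\bar S)^2\le C(t^2+kt^4)\le Ct^2$. ∎

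### 4.3 Proof of the Lower Bound

**Proof of Theorem 3** Let $\varepsilon>\varepsilon_n^\circ$, and let $\widehat M$ achieve error $\varepsilon$ when $q$ is known. Put $t:=c_1(k+n\log k)^{-1/2}$, where $c_1\le c_0$ is chosen below. Fix $2\le j\le k$, a unit vector $a\in\mathbb R^j$, and $j$ points. Apply Proposition 9 to the triple of Lemma 8.

The statistic $\bar S\widehat M/(2t)$ can be computed from $\mathbf H$ and the sample. Put
$$e_j:=C\left(\varepsilon/t+1+t\sqrt j\,T(j)\right).$$
We apply Markov's inequality at level $1/20$ to both bounds in the second part of Proposition 9. Under the first prior, the statistic then lies within $e_j$ of $\Phi(V)$ with probability at least $3/4-1/10=0.65$. Under the second prior it lies within $e_j$ of $\Phi(V')$ with probability at least $0.65$, so this event has probability at least $0.55$ under the first. The two events intersect, and therefore
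$$\Phi(V)\le\Phi(V')+2e_j. \tag{5}$$

Next, let $J$ be the number of nonzero variables among $z_1,\dots,z_j$, and put $\vartheta:=1-\gamma/2$. Chebyshev's inequality gives $\Pr\{J>\vartheta j\}\le C/j$. Conditioning on the $z_i$, and using $\mathbf E\sum_ia_i^2z_i^2=1$ with the Cauchy–Schwarz inequality, we obtain
$$\Phi(V')\le\mathbf E\Big[T(J)\Big(\sum_ia_i^2z_i^2\Big)^{1/2}\Big]\le T(\lfloor\vartheta j\rfloor)+T(j)\sqrt{C/j}\le T(\lfloor\vartheta j\rfloor)+C .$$
By (2), $1\le C\varepsilon/t$. Taking the supremum over weights and points in (5) now gives
$$T(j)\le T(\lfloor\vartheta j\rfloor)+C\varepsilon/t+Ct\sqrt j\,T(k). \tag{6}$$

The coefficient of $T(\lfloor\vartheta j\rfloor)$ is exactly one, so (6) telescopes. We start at $j=k$ and iterate until the index is at most $l$. This takes at most $C\log(2k/l)$ steps, along which the values $\sqrt j$ sum to at most $C\sqrt k$. Hence
$$T(k)\le T(l)+C\log(2k/l)\,\varepsilon/t+Cc_1T(k).$$
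Choose $c_1$ so that the last term is at most $T(k)/2$, and apply Lemma 5. ∎

Taking $k=n$ and $l=1$, and using $R_1\le1$ together with (2), we obtain $R_n\le C(\log n)^{3/2}\varepsilon_n^\circ$. With (1), this proves the first statement of Theorem 2.

## 5 A Function Class Attaining the Bound

We now prove the second statement of Theorem 2. The idea is to use a norm that departs from a Euclidean norm by a small amount at each of about $\log n$ scales. These amounts add up in $R_n$, whereas a suitable estimator pays for them only once.

By (1), we may assume that $n$ exceeds any fixed constant. Put $L:=\log n$ and $\mathcal X:=\{1,\dots,k\}$ with $k:=\lceil\sqrt n\rceil$. Every norm on $\mathbb R^k$ defines an MMD, with $\mathcal F$ its dual unit ball. We do not renormalize this class.

### 5.1 The Norm

Let $\psi(u):=u\log(1+|u|^{-1/2})$, with $\psi(0):=0$. The following facts are proved in Appendix B.

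**Lemma 10** *The function $\psi$ is odd and increasing, and $\psi^2$ is convex. For all $u,v\in\mathbb R$ and $h>0$,*
$$\psi(u)^2\le|u|,\qquad|\psi(u)-\psi(v)|\le2\psi(|u-v|),\qquad|\psi(u+h)-2\psi(u)+\psi(u-h)|\le Ch .$$

With $A:=n^{0.49}$, define the Orlicz norm
$$\|\theta\|_\psi:=\inf\Big\{\lambda>0:\ \sum_{i=1}^k\psi(\theta_i/\lambda)^2\le A\Big\}.$$
Lemma 10 gives $\|\theta\|_\psi\le|\theta|_1/A$.

Let $p$ be uniform. Each coordinate of $p_n-p$ has mean absolute value at least $c/\sqrt{nk}$. For any norm that depends only on the absolute values of the coordinates, Jensen's inequality therefore gives
$$R_n\ge c\,\|\mathbf 1\|/\sqrt{nk}. \tag{7}$$
In our case $\|\mathbf 1\|_\psi=1/u$, where $\psi(u)=\sqrt{A/k}\le n^{-0.005}$. This forces $u\le Cn^{-0.005}$, and so
$$1/u=\sqrt{k/A}\,\log(1+u^{-1/2})\ge cL\sqrt{k/A}.$$
Consequently
$$R_n\ge cL^{3/2}\eta,\qquad\text{where }\eta:=(nLA)^{-1/2}.$$
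It remains to estimate $\|\theta\|_\psi$, where $\theta:=p-q$, with error $C\eta$.

### 5.2 Splitting the Samples

Let $\mu:=p+q$, and let $\hat\theta,\hat\mu$ be the empirical estimates from the first $\lfloor n/2\rfloor$ points of each sample. Put
$$\Delta_i:=C_1\left(\sqrt{\hat\mu_iL/n}+L/n\right),\qquad\text{so that}\qquad|\Delta|_2^2\le CL/n .$$
For a large constant $C_1$, Bernstein's inequality and a union bound show that with probability $1-o(1)$,
$$|\hat\theta_i-\theta_i|\le\Delta_i\quad\text{and}\quad\mu_iL/n\le\Delta_i^2\qquad\text{for all }i. \tag{8}$$
We condition on the first halves of the samples, and assume (8).

Given an integer $1\le d\le L/8$, cut from the remainder of each sample $2d$ blocks, with independent Poisson sizes of mean $n/(8d)$. The data run out with probability $o(1)$, so in the analysis we may regard the supply as unlimited. Let $Y_{ij}$ be $8d/n$ times the difference between the counts of the point $i$ in the two $j$th blocks. Then
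$$\text{the }Y_{ij}\text{ are independent},\qquad\mathbf EY_{ij}=\theta_i,\qquad\mathrm{Var}\,Y_{ij}=8d\mu_i/n\le\Delta_i^2. \tag{9}$$

### 5.3 The Estimator

We take $d:=\lfloor L/300\rfloor$ and proceed in four steps.

**Heavy coordinates.** Call $i$ heavy if $\Delta_i^2>n^{-5/4}$, and light otherwise. There are at most $CLn^{1/4}$ heavy coordinates. Let $\tilde\theta$ equal $\hat\theta$ on the heavy coordinates and $\theta$ on the light ones. By (8) and the Cauchy–Schwarz inequality,
$$\|\tilde\theta-\theta\|_\psi\le\frac{CLn^{-3/8}}{A}=o(\eta),\qquad\|\tilde\theta-\hat\theta\|_\psi\le\frac{C\sqrt{kL/n}}A=o(n^{0.01}\eta). \tag{10}$$
It is thus enough to estimate $N:=\|\tilde\theta\|_\psi$. We search over the grid
$$\Lambda:=\left\{\|\hat\theta\|_\psi+j\eta\ :\ j\in\mathbb Z,\ |j|\le n^{0.01}\right\}\cap(0,\infty),$$
which lies in $(0,1]$. For $\lambda\in\Lambda$, put $\psi_\lambda(u):=\lambda\psi(u/\lambda)$ and
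$$Q(\lambda):=\Big(\sum_i\psi_\lambda(\tilde\theta_i)^2\Big)^{1/2}.$$

**Polynomial approximation.** Fix $\lambda\in\Lambda$ and a light coordinate $i$. For $y\in[-1,1]$, let
$$g_i(y):=\psi_\lambda(\hat\theta_i+\Delta_iy)-\psi_\lambda(\hat\theta_i).$$
Since $\lambda/\Delta_i\le n$, Lemma 10 gives $|g_i|\le CL\Delta_i$. It also shows that the second modulus of smoothness satisfies $\omega_2(g_i,h)\le C\Delta_ih$.

Jackson's theorem states that a continuous function $g$ on $[-1,1]$ is within uniform distance $C\omega_2(g,1/d)$ of a polynomial of degree $d$, for $d\ge2$ (DeVore and Lorentz, 1993, Chapter 7). Let $\sum_{r=0}^dc_{ir}y^r$ be such a polynomial for $g_i$. Its error is at most $C\Delta_i/d$. The coefficients of the $r$th Chebyshev polynomial have absolute sum at most $3^r$, so expanding in this basis gives $\sum_r|c_{ir}|\le C3^dL\Delta_i$.

Define
$$Z_i:=\psi_\lambda(\hat\theta_i)+\sum_{r=0}^dc_{ir}\prod_{j=1}^r\frac{Y_{ij}-\hat\theta_i}{\Delta_i}$$
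for light $i$, and $Z_i:=\psi_\lambda(\hat\theta_i)$ for heavy $i$. Let $Z'$ be the independent copy built from the other $d$ blocks. By (8) and (9), the factors in each product are independent, with mean $(\theta_i-\hat\theta_i)/\Delta_i\in[-1,1]$ and second moment at most $2$.

Write $b:=\mathbf EZ$ and $\beta:=(nL)^{-1/2}=\eta\sqrt A$. We obtain
$$\big||b|_2-Q(\lambda)\big|\le C|\Delta|_2/d\le C\beta,\qquad\mathrm{Var}\,Z_i\le C\,18^dL^2\Delta_i^2\le n^{0.01}\Delta_i^2, \tag{11}$$
where the last step uses $\log18<3$.

**Estimating $Q$.** Heavy coordinates have zero variance, and light ones satisfy $\Delta_i^2\le n^{-5/4}$. The inner product $\langle Z,Z'\rangle$ therefore has mean $|b|_2^2$ and variance
$$\sum_i\left(2b_i^2\,\mathrm{Var}\,Z_i+(\mathrm{Var}\,Z_i)^2\right)\le2n^{-1.24}|b|_2^2+CLn^{-2.23}\le n^{-0.2}\left(\beta|b|_2+\beta^2\right)^2 .$$
Except with probability $n^{-0.2}$, it lies within $\beta|b|_2+\beta^2$ of its mean. In that case
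$$\widehat Q(\lambda):=\max\{\langle Z,Z'\rangle,0\}^{1/2}$$
lies within $2\beta$ of $|b|_2$. By (11) and a union bound over the grid, with probability $1-o(1)$,
$$|\widehat Q(\lambda)-Q(\lambda)|\le C_2\,\eta\sqrt A\qquad\text{for all }\lambda\in\Lambda. \tag{12}$$

**Solving for the norm.** Let $\widehat M$ be the smallest $\lambda\in\Lambda$ for which $\widehat Q(\lambda)/\sqrt A+C_2\eta\le\lambda$, or zero if there is none. Assume (12). Any such $\lambda$ has $Q(\lambda)\le\lambda\sqrt A$, and hence $\lambda\ge N$.

Conversely, if $\lambda\ge N$, convexity of $\psi^2$ gives
$$Q(\lambda)/\sqrt A\le\sqrt{\lambda N}\le(\lambda+N)/2 .$$
Thus every grid point $\lambda\ge N+4C_2\eta$ qualifies. By (10), the grid contains such a point that is at most $N+(4C_2+1)\eta$.

We conclude that $|\widehat M-\|\theta\|_\psi|\le C\eta$ with probability $1-o(1)$, uniformly in $p$ and $q$. Hence $\varepsilon_n\le C\eta\le CR_n/L^{3/2}$, which completes the proof of Theorem 2. ∎

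## 6 Tests with a Tolerance

A test that separates small discrepancies from large ones needs the MMD only up to a constant factor. We show here that this makes the problem easier, but never by a power of $n$.

For $K\ge2$, let $\varepsilon_{n,K}$ be the infimum of those $\varepsilon$ for which some test has the following guarantees, given $n$ draws from each distribution. It accepts with probability at least $3/4$ whenever $\mathrm{MMD}[\mathcal F,p,q]\le\varepsilon/K$, and rejects with probability at least $3/4$ whenever $\mathrm{MMD}[\mathcal F,p,q]\ge\varepsilon$.

**Theorem 11** *For every $K\ge2$ there is a constant $C_K$ such that, for every class $\mathcal F$ and every $n\ge2$,*
$$R_n\,e^{-C_K\sqrt{\log n}}\ \le\ \varepsilon_{n,K}\ \le\ 32R_n .$$
*The lower bound holds even if $q$ is known. Conversely, for every large $n$ there is a class with $R_n>0$ and $\varepsilon_{n,K}\le R_n\,e^{-c\sqrt{\log n}}$.*

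The bound $32R_n$ is obtained by comparing the empirical MMD with the threshold $3\varepsilon/4$. We prove the other two statements in turn.

### 6.1 Lower Bound

A constant factor is now lost in each round of sparsification, so we use fewer and stronger rounds. The next lemma is proved in Appendix A.3.

**Lemma 12** *For every $m\ge2$ there is a matched triple with $H=m$, $\mathbf E|V|\ge c$ and $\Pr\{V'\ne0\}\le C/m^2$.*

Suppose that a test succeeds at separation $\varepsilon$. The two distributions used for (2) show that $\varepsilon\ge c/\sqrt n$. Put $t_0:=c_1(n\log n)^{-1/2}$, where $c_1$ is small and depends on $K$.

Let $2\le k\le n$. Choose $a$ and $x_1,\dots,x_k$ with $\mathbf E\|\sum_ia_i\sigma_i\delta_{x_i}\|\ge T_\sigma(k)/2$, and use the triple of Lemma 12. By Markov's inequality, more than $k/m$ of the $V_i'$ are nonzero with probability at most $C/m$. Jensen's inequality for $V$, and conditioning on the $|V_i'|$ for $V'$, give
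$$\Phi(V)\ge c\,T(k),\qquad\Phi(V')\le C\,T(\lfloor k/m\rfloor)+C\,T(k)/\sqrt m. \tag{13}$$

Set $t:=2m^2\varepsilon/\Phi(V)$. If $t>t_0$, then $T(k)\le Cm^2\varepsilon/t_0$. Otherwise Proposition 9 applies, and the number $\bar S=1+m^2+kt^2v_1$ lies in $[m^2,2m^2]$. Put $e_0:=C(1+t_0\sqrt n\,T(k))$. Each of the events
$$\|p-q\|\ge2\varepsilon\,\frac{\Phi(V)-e_0}{\Phi(V)},\qquad\|p'-q\|\le4\varepsilon\,\frac{\Phi(V')+e_0}{\Phi(V)}$$
has probability at least $9/10$.

If $\Phi(V')+e_0\le\Phi(V)/(4K)$, the test would reject with probability at least $0.65$ under the first prior and at most $0.35$ under the second. This contradicts Proposition 9. By (13), we therefore have in all cases
$$T(k)\le CK\left(T(\lfloor k/m\rfloor)+1+(m^{-1/2}+t_0\sqrt n)\,T(k)\right)+Cm^2\varepsilon/t_0 .$$

For $m\ge m_0(K)$ and small $c_1$, the term in $T(k)$ on the right can be absorbed. Since $\varepsilon\sqrt n\ge c$, we obtain
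$$T(k)\le C_K\left(T(\lfloor k/m\rfloor)+m^2\varepsilon\sqrt{n\log n}\right),$$
and this also holds for $k=1$. Take $m=\max\{m_0(K),e^{\sqrt{\log n}}\}$. Starting from $k=n$, the index reaches zero within $1+\sqrt{\log n}$ steps. Hence $T(n)\le\varepsilon\sqrt n\,e^{C_K\sqrt{\log n}}$ for a larger $C_K$, and Lemma 5 completes the proof. ∎

### 6.2 A Matching Test

It suffices to take $K=2$. We use the domain and notation of Section 5, with the norm $|\cdot|_s$ for $s:=2-1/\sqrt L$. Put $\Gamma:=k^{1/s-1/2}$, so that $\Gamma\ge e^{\sqrt L/8}$. By (7), $R_n\ge c\Gamma/\sqrt n$.

Split the samples as in Section 5.2 with $d=1$, and define
$$\omega_i:=(|\hat\theta_i|+2\Delta_i)^{s-2},\qquad B:=\sum_i\omega_i\theta_i^2,\qquad\widehat B:=\sum_i\omega_iY_{i1}Y_{i2}.$$
By (8), $|\theta_i|+\Delta_i\le|\hat\theta_i|+2\Delta_i\le|\theta_i|+3\Delta_i$. Thus $\omega_i\theta_i^2\le|\theta_i|^s$ for all $i$. If $|\theta_i|\ge e^{-\sqrt L/20}\Delta_i$, then also
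$$\omega_i\theta_i^2\ge\left(4e^{\sqrt L/20}\right)^{-1/\sqrt L}|\theta_i|^s\ge|\theta_i|^s/1.2$$
for large $n$. Since $|\Delta|_s\le\Gamma|\Delta|_2$, it follows that
$$B^{1/s}\le|\theta|_s\le1.2\,B^{1/s}+e^{-\sqrt L/20}\,\Gamma|\Delta|_2. \tag{14}$$

By (9) and $\omega_i\Delta_i^2\le\Delta_i^s$, the statistic $\widehat B$ has mean $B$ and variance at most $2B|\Delta|_2^s+|\Delta|_2^{2s}$. With probability at least $9/10$, we then have $|\widehat B-B|\le B/10+C|\Delta|_2^s$.

Put $\varepsilon:=C_3\sqrt{L/n}\,(1+e^{-\sqrt L/20}\Gamma)$ with $C_3$ large. On this event, (14) shows that $\widehat B\le1.15(\varepsilon/2)^s$ if $|\theta|_s\le\varepsilon/2$. If instead $|\theta|_s\ge\varepsilon$, then $B\ge(3\varepsilon/4)^s$ and $\widehat B\ge1.3(\varepsilon/2)^s$. Rejecting when $\widehat B>1.2(\varepsilon/2)^s$ is therefore a valid test, and
$$\varepsilon/R_n\le C\sqrt L\left(e^{-\sqrt L/8}+e^{-\sqrt L/20}\right)\le e^{-c\sqrt L}.$$
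This completes the proof of Theorem 11. ∎

## 7 Conclusion

We have shown that uniform convergence is necessary, as well as sufficient, for measuring the discrepancy between two arbitrary distributions. Over all bounded function classes, the largest possible improvement on the empirical MMD is of order $(\log n)^{3/2}$ for estimation, and $\exp(\Theta(\sqrt{\log n}))$ for testing with a constant tolerance. In particular, an MMD can be estimated at the parametric rate up to logarithms if and only if uniform convergence holds at that rate up to logarithms.

Our bounds are worst case over distributions, and do not exclude faster rates under assumptions such as smoothness of the densities. They also do not locate a given class within the range allowed by Theorem 2. Finding a geometric quantity that does so, up to a constant factor, remains open.

## Appendix A. Proofs for the Lower Bounds

### A.1 Proof of Lemma 5

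Write $U_i=\sigma_i|U_i|$. Conditioning on the absolute values gives $T(k)\le T_\sigma(k)$, because $\mathbf E(\sum_ia_i^2U_i^2)^{1/2}\le1$. Conditioning on the signs and applying Jensen's inequality gives $T(k)\ge\frac2\pi T_\sigma(k)$. By symmetrization, $R_k\le2T_\sigma(k)/\sqrt k\le\pi T(k)/\sqrt k$.

For the remaining inequality, fix a unit vector $a$ and points $x_1,\dots,x_k$. Draw $I_1,\dots,I_k$ independently with $\Pr\{I_j=i\}=\pi_i:=(a_i^2+1/k)/2$, and draw independent uniform signs $s_1,\dots,s_k$.

Form one sample whose $j$th point is $x_{I_j}$ if $s_j=1$ and $o$ otherwise. Form a second by reversing this rule. Each consists of $k$ independent draws from the same distribution. With $S_i:=\sum_{j:I_j=i}s_j$, the triangle inequality and $\|\delta_o\|=0$ give
$$\mathbf E\Big\|\sum_iS_i\delta_{x_i}\Big\|\le2kR_k .$$

We have $\mathbf ES_i^2=k\pi_i\ge1/2$ and $\mathbf ES_i^4\le k\pi_i+3(k\pi_i)^2\le5(k\pi_i)^2$. Hölder's inequality then gives
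$$\mathbf E|S_i|\ge\sqrt{k\pi_i/5}\ge|a_i|\sqrt{k/10}.$$
The law of $(S_i)$ is invariant under changes of sign of its coordinates. By Jensen's inequality and the contraction principle,
$$\mathbf E\Big\|\sum_iS_i\delta_{x_i}\Big\|\ge\sqrt{k/10}\ \mathbf E\Big\|\sum_ia_i\sigma_i\delta_{x_i}\Big\| .$$
Hence $T_\sigma(k)\le2\sqrt{10k}\,R_k$. ∎

### A.2 Proof of Lemma 6

Let $\tau$ be the difference of the laws of $w$ and $w'$. Fix a set $E$ of nonnegative integers, and put
$$g(y):=\sum_{j\in E}e^{-\lambda(y)}\frac{\lambda(y)^j}{j!},\qquad\lambda(y):=(b+sy)^2 .$$
We must bound $|\int g\,d\tau|$. The function $g$ is entire, and
$$|g(y)|\le e^{|\lambda(y)|-\mathrm{Re}\,\lambda(y)}=e^{2s^2(\mathrm{Im}\,y)^2}.$$
All its derivatives are therefore bounded on $\mathbb R$. Cauchy's estimate on circles of radius $\sqrt{r/2}/s$ gives
$$\sup_{\mathbb R}|g^{(2r)}|\le(2r)!\,e^r(2s^2/r)^r\le(8e\,rs^2)^r .$$

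Consider the function equal to $3-2|\xi|$ for $|\xi|\le1$ and to $\xi^{-2}$ otherwise. It is even, continuous, convex on $[0,\infty)$, and vanishes at infinity. By Pólya's criterion (Feller, 1971, Chapter XV), it is the Fourier transform of a nonnegative measure $h$ of mass $3$.

Since $\hat\tau$ vanishes on $[-1,1]$, we have $\hat\tau=\xi^2\hat h\hat\tau$. Thus
$$\int\varphi\,d\tau=-\int\varphi''\,d(h*\tau)$$
for Schwartz functions $\varphi$. A smooth cutoff and dominated convergence extend this identity to smooth $\varphi$ with $\varphi,\varphi',\varphi''$ bounded. The transform of $h*\tau$ also vanishes on $[-1,1]$, so we may apply the identity $r$ times. This yields
$$\Big|\int g\,d\tau\Big|\le2\cdot3^r(8e\,rs^2)^r\le2(66\,rs^2)^r .\qquad∎$$

### A.3 Proof of Lemma 12

With $\chi$ as in Lemma 8, define a symmetric signed measure $\tau$ by $\hat\tau(\xi):=(\cos\xi-1)\chi(m\xi)$. The functions $y\mapsto m^2\hat\tau(y/m)$ are supported in $[-2,2]$. They and their first six derivatives are bounded uniformly in $m$. Hence $\tau$ has a density satisfying
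$$|\tau(u)|\le Cm^{-3}(1+|u|/m)^{-6}.$$

Since $\hat\tau(0)=0$, the parts $\tau^\pm$ have a common mass $\alpha\le C/m^2$. Let $V$ and $V'$ have the respective laws
$$\frac{\frac12(\delta_{-1}+\delta_1)+\tau^-}{1+\alpha}\qquad\text{and}\qquad\frac{\delta_0+\tau^+}{1+\alpha}.$$
Their characteristic functions differ by $(\cos\xi-1)(1-\chi(m\xi))/(1+\alpha)$, which vanishes on $[-1/m,1/m]$. The density bound gives $\int u^2\,d|\tau|\le C$ and $\int(u/m)^4\,d|\tau|\le C$, so the triple is matched. Finally, $\mathbf E|V|\ge1/(1+\alpha)$ and $\Pr\{V'\ne0\}\le\alpha$. ∎

## Appendix B. Proof of Lemma 10

For $u>0$, put $g:=1/(1+\sqrt u)\in(0,1)$ and $\ell:=\log(1+u^{-1/2})=-\log(1-g)$. Differentiation gives
$$\psi'(u)=\ell-g/2,\qquad u\,\psi''(u)=-g(1+g)/4 .$$
Since $\ell\ge g+g^2/2$, we have both $\psi'\ge\ell/2$ and $\psi'\ge g(1+g)/2$. Therefore
$$\tfrac12(\psi^2)''=(\psi')^2-\ell g(1+g)/4\ge0 .$$
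As $\psi^2$ is even, continuous, and increasing on $[0,\infty)$, it is convex on $\mathbb R$.

The bound $\psi(u)^2\le|u|$ follows from $\log(1+y)\le y$. The bound on increments follows because $\psi$ is odd, increasing, and concave on $[0,\infty)$.

For the second difference, note that $|\psi''(u)|\le1/(2|u|)$. If $|u|\ge2h$, Taylor's theorem gives the bound $h/2$. If $|u|<2h$, subtract the linear function with slope $\psi'(h)$, which leaves the second difference unchanged. Since $\psi'$ is even, $|\psi'(v)-\psi'(h)|\le\frac12|\log(|v|/h)|$. The second difference is then at most
$$\tfrac12\int_{-3h}^{3h}\big|\log(|v|/h)\big|\,dv=Ch .\qquad∎$$
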